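# When does a flat mean–variance plot imply constant variance? A sharp condition on the number of replicates

Claude

*Autonomous unpublished manuscript*

## Summary

Variance functions for expression data are often examined by smoothing sample variances against sample means. This naive smoother is known to be inconsistent. We ask whether its limit can be exactly flat when the variance is not constant. The setting has $m\ge2$ normal replicates per gene, a continuous positive variance function $g$, and an arbitrary distribution of the unobserved means on the real line.

Over all $g$ with at most $K$ peaks and $g''\ge-\kappa$, a flat limit implies constant variance if and only if $m\ge\kappa z_{2K}^2/2$, where $z_{2K}$ is the largest zero of the probabilists' Hermite polynomial of degree $2K$. The threshold is unchanged by monotone transformation of the sample variances. When the inequality is strict and the relevant moments exist, polynomial regression of degree $2K$ detects any heteroscedasticity. Below the threshold, heteroscedasticity can be hidden completely, although exact hiding requires the means to be unbounded in both directions.

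*Some key words:* Constant regression; Hermite polynomial; Heteroscedasticity; Matching polynomial; Measurement error; Microarray; Square-root boundary; Variance function estimation.

## 1. Introduction

An expression study measures many genes a few times each. To stabilize the genewise variances, it is common to plot them against the genewise means and fit a smooth curve, possibly after a transformation (Huang & Pan, 2002; Law et al., 2014). The plot also serves as a diagnostic: a flat curve is taken to show that the variance does not depend on the mean, or that a variance-stabilizing transformation has worked.

The horizontal coordinate of this plot is measured with error. Carroll & Wang (2008) derived the limit of the naive smoother and showed that it generally differs from the variance function. They proposed simulation-extrapolation corrections, and Wang et al. (2009) treated parametric models. These results leave open whether the diagnostic use of the plot is sound. Measurement error attenuates the curve, but can it remove the curve altogether?

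We work with the model of Carroll & Wang (2008),
$$
Y_{i,j}=X_i+g^{1/2}(X_i)\varepsilon_{i,j},\qquad i=1,\dots,n;\quad j=1,\dots,m, \tag{1}
$$
where $m\ge2$, the $X_i$ are independent with distribution $F$, and the $\varepsilon_{i,j}$ are independent $N(0,1)$ variables, independent of the $X_i$. Unless stated otherwise, $g:\mathbb R\to(0,\infty)$ is continuous.

Two lines of earlier work are related. For independent and identically distributed observations, constant regression of the sample variance on the sample mean characterizes normality (Laha & Lukacs, 1960). In (1) the replicates are only conditionally independent, and that result does not apply.

Secondly, normal location-scale mixtures are not identifiable in general (Teicher, 1960). Le et al. (2026) relate such failures to differential equations satisfied by the kernel. Nguyen & Nguyen (2026), in the closest work, characterize identifiability on prescribed supports, including curves, through exits of space-time Brownian motion. Identifiability concerns whether any nonzero signed measure has a vanishing mixture. Our question concerns measures whose sign is dictated by the variance function, and this constraint produces an exact threshold in $m$. We know of no earlier result of this kind.

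## 2. When a flat curve can be trusted

### 2.1. The naive curve

Let $\bar Y$ and $S$ be the sample mean and variance of one gene. Fix a nondecreasing, nonconstant function $\psi$ on $(0,\infty)$ such that
$$
\Psi(v)=E\,\psi\{v\chi^2_{m-1}/(m-1)\}
$$
is finite for all $v>0$. Then $\Psi$ is continuous and strictly increasing. Examples are $\psi(s)=s$, $\psi(s)=s^\lambda$ with $\lambda>0$, and $\psi(s)=\log s$. We consider distributions $F$ for which $E|\psi(S)|<\infty$.

Write $\varphi_v$ for the $N(0,v)$ density and put $G=g/m$. Since $\bar Y$ and $S$ are independent given $X$, the naive curve is
$$
r(y)=E\{\psi(S)\mid\bar Y=y\}
=\frac{\int\Psi\{g(x)\}\varphi_{G(x)}(y-x)\,F(dx)}{\int\varphi_{G(x)}(y-x)\,F(dx)}. \tag{2}
$$
For $\psi(s)=s$ this is the limit in Theorem 1 of Carroll & Wang (2008). We say that $F$ *hides* $g$ if $r(\bar Y)$ is almost surely constant but $g(X)$ is not.

Define $c>0$ by $\Psi(c)=E\psi(S)$, and let
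$$
\nu(dx)=[\Psi\{g(x)\}-\Psi(c)]\,F(dx).
$$
This signed measure has total mass zero. Its positive part $\nu^+$ lives on $\{g>c\}$ and its negative part $\nu^-$ on $\{g<c\}$. By (2), $F$ hides $g$ exactly when $\nu\ne0$ and
$$
\int\varphi_{G(x)}(y-x)\,\nu(dx)=0\quad\text{for almost all }y. \tag{3}
$$
A comparison of tails rules this out in several cases.

**Proposition 1.** *Hiding is impossible if $X$ is bounded above or below. It is also impossible if $g(x)\to\sup g$ as $x\to\infty$ or as $x\to-\infty$, and in particular if $g$ is monotone or U-shaped.*

### 2.2. Variance functions with peaks

We say that $g$ has *at most $K$ peaks* if every set $\{x:g(x)>c\}$ has at most $K$ connected components. For $\kappa>0$, we write $g''\ge-\kappa$ to mean that $g(x)+\kappa x^2/2$ is convex. The number $\kappa$ does not depend on the units of measurement. Let $\mathcal G(K,\kappa)$ be the class of variance functions with both properties.

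To see why curvature matters, take $\psi(s)=s$, suppose that $\{g>c\}=(x_1,x_2)$, and assume the necessary moments. Then
$$
\operatorname{cov}\{S,(\bar Y-x_1)(\bar Y-x_2)\}
=E[\{g(X)-c\}(X-x_1)(X-x_2)]+m^{-1}E\{g(X)-c\}^2 .
$$
The first term is negative and records the peak. The second is positive, because genes with large variances tend to have sample means far from their true means. The two can cancel only if the peak is sharp enough.

Let
$$
\mathrm{He}_d(y)=\sum_{l\le d/2}\frac{(-1)^l\,d!}{2^l\,l!\,(d-2l)!}\,y^{d-2l}
$$
be the Hermite polynomial of degree $d$, and let $z_d$ be its largest zero.

**Theorem 1.** *Let $g\in\mathcal G(K,\kappa)$.*

*(a) If $m\ge\kappa z_{2K}^2/2$, then no distribution $F$ hides $g$.*

*(b) Suppose that $m>\kappa z_{2K}^2/2$, that $E[\{1+|\psi(S)|\}\bar Y^{2K}]<\infty$, and that $g(X)$ is not almost surely constant. Then $\operatorname{cov}\{\psi(S),\bar Y^j\}\ne0$ for some $j\in\{1,\dots,2K\}$.*

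Part (b) says that the population least squares polynomial of degree $2K$ is not constant. Under the usual moment conditions, the sandwich Wald test of its slope coefficients is therefore consistent against every heteroscedastic member of the class. No correction for measurement error is needed.

## 3. Hidden heteroscedasticity

If $g$ may be discontinuous, hiding is easy. Let one group of genes have $X=0$ and variance $v_1$, and let the rest have $X\sim N\{0,(v_1-v_2)/m\}$ and variance $v_2<v_1$. In both groups $\bar Y\sim N(0,v_1/m)$, so $S$ is independent of $\bar Y$.

That example has an infinitely sharp peak. The next result shows that hiding begins as soon as the condition of Theorem 1 fails.

**Theorem 2.** *If $m<\kappa z_{2K}^2/2$, there is a piecewise quadratic $g\in\mathcal G(K,\kappa)$, bounded away from zero and infinity, with the following property. For every $\psi$ as in §2.1, some distribution $F$ with a density hides $g$.*

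**Corollary 1.** *A flat naive curve implies that $g(X)$ is constant, for all $F$ and all $g\in\mathcal G(K,\kappa)$, if and only if*
$$
m\ge\kappa z_{2K}^2/2. \tag{4}
$$

The proof of Theorem 1(b) uses a single polynomial in $\bar Y$. Corollary 1 shows that allowing all functions of $\bar Y$ does not improve the threshold.

For a single peak, the variance function need not be specially chosen.

**Theorem 3.** *Suppose that, for some $x_0$, $\gamma>1$ and $\delta>0$,*
$$
g(x_0)-g(x)\ge\min\{\gamma m(x-x_0)^2,\delta\}\quad\text{for all }x. \tag{5}
$$
*Then some $F$ hides $g$. It can be taken to have a density if every point outside a countable set has a neighbourhood on which $g$ is either constant or continuously differentiable with nonzero derivative.*

Condition (5) holds when $g$ has a unique, well-separated global maximum with $g''(x_0)<-2m$.

**Remark 1.** The Hermite zero enters the two halves of Corollary 1 for different reasons. In Theorem 1 it arises because $\mathrm{He}_{2K}$ is the matching polynomial of a complete graph (Heilmann & Lieb, 1972). In Theorem 2 it arises from Brownian motion absorbed at the boundaries $\pm bt^{1/2}$, as in Breiman (1967) and Shepp (1967). With $K$ peaks, the signed mass between the boundaries can be made to decay at least as fast as $t^{-K}$ when $b<z_{2K}$. The mass outside then decays more slowly, and eventually suffices to cancel what remains inside.

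**Remark 2.** By Proposition 1, the distributions in Theorems 2 and 3 are unbounded in both directions. Bounded versions are nevertheless very nearly flat. In our constructions $g$ is bounded and $\nu^+$ has compact support. Hence (3), together with $\operatorname{pr}(\bar Y>x\mid X=x)=1/2$, gives $|\nu|(|x|>A)\le Ce^{-A^2/C}$ for some constant $C$. If $F$ is conditioned on $[-A,A]$, the resulting naive curve $r_A$ satisfies, again by (3),
$$
E|r_A(\bar Y)-\Psi(c)|\le\frac{|\nu|(|x|>A)}{F([-A,A])}=O(e^{-A^2/C}).
$$

## 4. Examples

For $K=1,2,3,4$, the right-hand side of (4) is approximately $0.50\kappa$, $2.72\kappa$, $5.53\kappa$ and $8.59\kappa$. For large $K$ it is asymptotic to $4K\kappa$. Thus a positive curvature bound alone, however small, does not justify the diagnostic: for any $m$ and $\kappa$, a variance function with enough peaks can be hidden.

For the bell-shaped function
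$$
g(x)=a+h\exp\{-x^2/(2s^2)\},\qquad a,h,s>0,
$$
the minimum of $g''$ is $-h/s^2$, attained at the peak. By Theorems 1 and 3, some density for the means makes the naive curve exactly flat if and only if $m<h/(2s^2)$. The baseline variance $a$ plays no role.

For $g(x)=a+he^{-|x|}$, condition (5) holds for every $m$. No finite number of replicates makes the diagnostic valid for all $F$.

## 5. Discussion

Although the naive smoother is inconsistent as an estimator, it is a valid check for constant variance under the conditions of Proposition 1 or Theorem 1. When it fails, the information is still in the data. Provided that the moments exist,
$$
\operatorname{var}\{g(X)\}=\frac{m-1}{m+1}E(S^2)-(ES)^2 ,
$$
so the vertical scatter in the plot is a useful complement to the fitted curve.

Condition (4) is exact for the class $\mathcal G(K,\kappa)$. An individual $g$ may satisfy neither Theorem 1 nor Theorem 3, and we have not classified all such functions. The results concern population curves under normal errors. They do not say how large the hidden variation can be at a given distance from the threshold, or what power the polynomial test has in finite samples.

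## Appendix: Proofs

### Proof of Proposition 1

**Lemma A1.** *If (3) holds and $\nu^-$ gives no mass to some half-line, then $\nu=0$.*

*Proof.* By symmetry, take the half-line to be $(x_1,\infty)$. The density $\varphi_v(y)$ increases in $v$ for $v\le y^2$. Hence, for large $y$, the mixture of $\nu^-$ in (3) is at most $\nu^-(\mathbb R)\varphi_{c/m}(y-x_1)$.

If $\nu^+\ne0$, it charges a set $\{|x|\le M,\ c'\le g(x)\le M\}$ with $c'>c$. Its mixture is then at least a positive multiple of $\exp\{-m(y+M)^2/(2c')\}$, which contradicts (3) as $y\to\infty$. Thus $\nu^+=0$, and $\nu=0$ because its total mass is zero. ∎

If $X$ is bounded on one side, the lemma applies directly. If $g\to\sup g$ at one end and $\nu\ne0$, then $c<\sup g$. So $g>c$ on a half-line, and the lemma applies again. ∎

### Proof of Theorem 1

A matching of $\{1,\dots,d\}$ is a possibly empty collection of disjoint pairs. Given real weights $w_{jk}=w_{kj}$, put
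$$
Z_d(w)=\sum_{\text{matchings }M}\ \prod_{\{j,k\}\in M}w_{jk},\qquad Z_0=Z_1=1 .
$$
The following monotonicity argument is familiar for such partition functions (Scott & Sokal, 2005).

**Lemma A2.** *Let $d\ge2$, $0<\gamma\le z_d^{-2}$ and $w_{jk}\ge-\gamma$ for all pairs. Then $Z_d(w)\ge0$, with equality only if $\gamma=z_d^{-2}$ and every $w_{jk}=-\gamma$.*

*Proof.* The derivative of $Z_d$ in $w_{jk}$ is $Z_{d-2}$, evaluated on the remaining indices. It equals one for $d\le3$. For larger $d$ it is positive by induction, because $z_{d-2}<z_d$.

Thus $Z_d$ is strictly increasing in every weight on the stated region. Its minimum is attained only when all weights equal $-\gamma$. There are $d!/\{2^l\,l!\,(d-2l)!\}$ matchings with $l$ pairs, so that minimum is $\gamma^{d/2}\mathrm{He}_d(\gamma^{-1/2})$. This is nonnegative, and vanishes only if $\gamma=z_d^{-2}$. ∎

Put $\gamma=\kappa/(2m)$. The closure of $\{g>c\}$ is a union of at most $K$ disjoint closed intervals. Let $x_1<\dots<x_d$ be their finite endpoints, so that $d\le2K$ and $g(x_j)=c$. Choose the sign in $P(x)=\pm\prod_j(x-x_j)$ so that $P>0$ on $\{g>c\}$ and $P<0$ on $\{g<c\}$. Define
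$$
Q(x,v)=\sum_{l\ge0}\frac{(v-c/m)^l}{2^l\,l!}P^{(2l)}(x).
$$
This polynomial satisfies $Q_v=Q_{xx}/2$, so
$$
E\{Q(\bar Y,0)\mid X=x\}=Q\{x,G(x)\}.
$$

When $g(x)\ne c$,
$$
\frac{P^{(2l)}(x)}{P(x)}=(2l)!\sum_{|I|=2l}\ \prod_{j\in I}(x-x_j)^{-1}.
$$
A set of size $2l$ can be split into pairs in $(2l)!/(2^l\,l!)$ ways. Consequently
$$
Q\{x,G(x)\}=P(x)Z_d\{w(x)\},\qquad w_{jk}(x)=\frac{G(x)-c/m}{(x-x_j)(x-x_k)} .
$$
Since $G(x_j)=G(x_k)=c/m$, the weight $w_{jk}(x)$ is the second divided difference of $G$ at $x_j,x_k,x$. Convexity of $G(x)+\gamma x^2$ gives $w_{jk}(x)\ge-\gamma$. By Lemma A2, the integrand on the right of
$$
\int Q\{x,G(x)\}\,\nu(dx)=\int|P(x)|\,Z_d\{w(x)\}\,|\nu|(dx) \tag{A1}
$$
is nonnegative.

For (b), the left-hand side of (A1) equals $\operatorname{cov}\{\psi(S),Q(\bar Y,0)\}$. The right-hand side is positive, because $\gamma<z_{2K}^{-2}$ and $\nu\ne0$. As $Q(\cdot,0)$ has degree at most $2K$, (b) follows.

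For (a), suppose that (3) holds with $\nu\ne0$. By Lemma A1, $\{g>c\}$ has no unbounded component. Hence $d\ge2$ and $\nu^+$ has compact support. The mixture of $\nu^+$ then has all moments, and by (3) so does that of $\nu^-$. We may therefore integrate (3) against $Q(y,0)$, which shows that (A1) vanishes.

By Lemma A2, $w_{12}(x)=-\gamma$ for $|\nu|$-almost every $x$. Since $G>0$, this implies $(x-x_1)(x-x_2)\le c/(m\gamma)$. Thus $\nu$ has bounded support, contrary to Lemma A1. ∎

### Preliminaries for Theorems 2 and 3

We use finite signed measures on points $(x,t)$, with $t$ in a bounded interval. The coordinate $t$ will be the depth of a variance below the maximum of $G$. Write $\mu\sim\mu'$ if
$$
\int\exp(\mathrm i\theta x+\theta^2t/2)\,d(\mu-\mu')=0\quad\text{for all real }\theta .
$$
This relation is preserved by the maps $(x,t)\mapsto(x_0+\lambda x,\lambda^2t)$.

Suppose that the mass at each $(x,t)$ is moved along the Brownian path $(x+B_s,t+s)$ until a bounded stopping time. The result is equivalent to the original measure, because the exponential above is a bounded martingale. Stopping at a graph in this way goes back to Root (1969).

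The next lemma uses the power-series method for controlling the heat equation (Jones, 1977; Martin et al., 2014).

**Lemma A3.** *Let $R>b>0$. Any signed measure $\sigma$ on $[-b,b]\times\{1\}$ is equivalent to a signed measure on $\{|x|\ge R,\ 2\le t\le3\}$ whose density is bounded in absolute value by*
$$
C\|\sigma\|\,\varphi_{t-1}(|x|-b).
$$
*Here $\|\sigma\|$ is the total variation, and $C$ depends only on $b$ and $R$.*

*Proof.* Put $u(x,t)=\int\varphi_{t-1}(x-\xi)\,\sigma(d\xi)$. Choose a cutoff $\omega_1(t)$ of Gevrey order $3/2$, equal to one for $t\le2$ and to zero for $t\ge3$. Let $A_0(t)=\omega_1(t)u(0,t)$ and $A_1(t)=\omega_1(t)u_x(0,t)$.

Both $u(0,\cdot)$ and $u_x(0,\cdot)$ are analytic and bounded by $C\|\sigma\|$ on a fixed complex neighbourhood of $[3/2,4]$. Hence $|A_l^{(j)}|\le\|\sigma\|C^{j+1}(j!)^{3/2}$ on that interval. The series
$$
H(x,t)=\sum_{j\ge0}2^j\Big\{A_0^{(j)}(t)\frac{x^{2j}}{(2j)!}+A_1^{(j)}(t)\frac{x^{2j+1}}{(2j+1)!}\Big\}
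$$
therefore converges locally uniformly with all its derivatives, and $H_t=H_{xx}/2$. For $t\le2$ it is the Taylor series in $x$ of $u$, and for $t\ge3$ it vanishes.

Let $\omega_2(x)$ be smooth, equal to one for $|x|\le R$ and to zero for $|x|\ge R+1$. Set
$$
\tilde u=\omega_2H+(1-\omega_2)\omega_1u,\qquad q=\tilde u_{xx}/2-\tilde u_t .
$$
The function $q$ vanishes unless $|x|\ge R$ and $2\le t\le3$. It is $O(\|\sigma\|)$ for $|x|\le R+1$ and equals $-\omega_1'u$ beyond, so it satisfies the stated bound.

Since $\tilde u(\cdot,2)=u(\cdot,2)$ and $\tilde u(\cdot,3)=0$, integration by parts gives
$$
\iint e^{\mathrm i\theta x+\theta^2t/2}q\,dx\,dt=\int e^{\mathrm i\theta x+\theta^2}u(x,2)\,dx=\int e^{\mathrm i\theta\xi+\theta^2/2}\,\sigma(d\xi).\qquad∎
$$

The main step is to obtain an equivalent measure that is nonnegative.

**Lemma A4.** *Fix $0<b<z_{2K}$ and $\xi_1<\dots<\xi_{2K-1}$. There are $\eta\in(0,1/2)$ and $T\ge1$ with the following property.*

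*Let $\alpha_l$ be a probability measure on $\{|x-\xi_l|\le\eta,\ 0\le t\le\eta\}$, for $l=1,\dots,2K-1$. Suppose that every support point of an even-numbered $\alpha_l$ is at least as deep as every support point of an odd-numbered one. Then there are numbers $a_l$, positive for odd $l$ and negative for even $l$, such that $\sum_l a_l\alpha_l\sim\rho$ for a finite nonnegative measure $\rho$ on*
$$
\mathcal O=\{(x,t):1\le t\le3T,\ |x|\ge bt^{1/2}\}.
$$

*Proof. Step 1: two eigenvalues.* Write $\varphi=\varphi_1$ and $z=z_{2K}$. In the coordinates $y=xt^{-1/2}$ and $s=\log t$, Brownian motion has generator $\mathcal L=(\partial_y^2-y\partial_y)/2$, which is symmetric in $L^2(\varphi)$. Let $\beta_0<\beta_1<\cdots$ be the Dirichlet eigenvalues of $-\mathcal L$ on $(-b,b)$, with orthonormal eigenfunctions $e_0,e_1,\dots$.

We have $-\mathcal L\,\mathrm{He}_{2K}=K\,\mathrm{He}_{2K}$. This polynomial vanishes at $\pm z$ and has $2K-2$ zeros in between, so $K$ is the eigenvalue of index $2K-2$ on $(-z,z)$. Domain monotonicity gives
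$$
\beta_{2K-2}\ge K. \tag{A2}
$$

Fix $b'\in(b,z)$. The function $\mathrm{He}_{2K}1_{(z,\infty)}$ has Rayleigh quotient $K$. It cannot minimize the Dirichlet Rayleigh quotient on $(b',\infty)$, since a minimizer solves the eigenvalue equation and cannot vanish on $(b',z)$. The infimum is therefore less than $K$. By truncation, for some finite $A$ the principal Dirichlet eigenvalue on $(b',A)$ is a number $\beta<K$. Let $e_*$ be its eigenfunction, scaled so that $0<e_*\le1$ in the interior.

We use two classical facts.

(i) A nonzero continuous function orthogonal to $e_0,\dots,e_{d-1}$ changes sign at least $d$ times in $(-b,b)$. This is the Sturm–Hurwitz theorem; see Bérard & Helffer (2020).

(ii) The transition kernel of the killed diffusion is totally positive (Karlin & McGregor, 1959). It therefore does not increase the number of sign changes of a function. If it preserves that number, it also preserves the order of the signs (Karlin, 1968, Ch. 5, Theorem 3.1).

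*Step 2: choice of the weights.* Running $\alpha_l$ to depth one gives the density $f_l\varphi$, where
$$
f_l(x)=\varphi(x)^{-1}\int\varphi_{1-t}(x-\xi)\,\alpha_l(d\xi,dt).
$$
We choose $f=\sum_l a_lf_l$, with $a_1=1$, orthogonal to $e_0,\dots,e_{2K-3}$ on $(-b,b)$. For $K=1$ there is no constraint.

First take $\eta=0$, so that $f_l(x)=\exp(\xi_lx-\xi_l^2/2)$. There are $2K-2$ constraints on $2K-1$ weights, so a nonzero solution exists. By (i), any such $f$ has at least $2K-2$ sign changes in $(-b,b)$. By Descartes' rule for exponential sums, its number of real zeros, with multiplicity, is at most the number of sign changes of $(a_l)$.

It follows that the $a_l$ are all nonzero and alternate in sign, and that $f$ has exactly $2K-2$ real zeros, all simple and all in $(-b,b)$. In particular, no nonzero solution has $a_1=0$, so the equations for $a_2,\dots,a_{2K-1}$ given $a_1=1$ are nonsingular. Also $f>0$ for $|x|\ge b$.

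As $\eta\to0$, the $f_l$ and their derivatives converge to these exponentials on compact sets, uniformly over the permitted $\alpha_l$. The weights converge as well. Thus, for small $\eta$, the signs of the weights and the zero count in $[-b,b]$ persist, as does positivity on any fixed compact part of $\{|x|\ge b\}$.

For the right tail, take $(\xi,t)$ in the support of $\alpha_{2K-1}$ and $(\xi',t')$ in an even-numbered support. Then $t'\ge t$, and $\xi-\xi'\ge d_0$ for a fixed $d_0>0$. For $x\ge\xi$,
$$
\varphi_{1-t'}(x-\xi')\le2e^{-d_0(x-\xi)}\varphi_{1-t}(x-\xi).
$$
So the last positive term dominates all the negative terms beyond a fixed point. The left tail is handled by $\alpha_1$ in the same way.

We fix $\eta$ so small that $f$ has exactly $2K-2$ sign changes in $(-b,b)$ and is positive elsewhere. We also require it to be uniformly bounded on $[-b,b]$, and uniformly bounded away from zero on $b'\le|x|\le A$.

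*Step 3: the inner mass.* Run the signed density $f\varphi$ on $(-b,b)$ from depth one, stopping at $|x|=bt^{1/2}$ or at depth $T$. In the coordinates of Step 1, the surviving density is $\varphi(y)u(y,s)$, where
$$
u(y,s)=\sum_{j\ge2K-2}\langle f,e_j\rangle e^{-\beta_js}e_j(y).
$$
By (i) and (ii), $u(\cdot,s)$ has exactly $2K-2$ sign changes, and its first and last signs are positive. Hence the exit densities $\mp\varphi(b)u_y(\pm b,s)/2$ are nonnegative.

The inner mass is therefore equivalent to a nonnegative measure on the boundaries plus a signed remainder $\sigma$ at depth $T$. By (A2) and the Cauchy–Schwarz inequality,
$$
\|\sigma\|\le CT^{-K}. \tag{A3}
$$

*Step 4: the outer mass.* Run the positive density $f\varphi$ on $|x|>b$ from depth one. Stop it at $|x|=bt^{1/2}$ or at an independent depth uniform on $[2T,3T]$, whichever comes first. This gives a nonnegative measure $\rho_0$ on $\mathcal O$.

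The mass that remains in $b't^{1/2}<x<At^{1/2}$ up to depth $T$ is at least
$$
T^{-\beta}\int_{b'}^{A}fe_*\varphi\ \ge\ c_1T^{-\beta},
$$
with $c_1>0$ independent of $T$ and the $\alpha_l$. The same holds on the left.

Now rescale by $(x,t)\mapsto(xT^{-1/2},t/T)$, and put $R=\max(A,2b+1)$. The line $x=b(1+t)/2$ lies on or to the right of the boundary $x=bt^{1/2}$. Consider a Brownian bridge from $y\in[b',A]$ at depth one to $x\ge R$ at depth $t\in[2,3]$. It avoids that line with probability
$$
1-\exp\Big[-\frac{2(y-b)\{x-b(1+t)/2\}}{t-1}\Big]\ \ge\ 1-e^{-(b'-b)} .
$$
Also $\varphi_{t-1}(x-y)\ge\varphi_{t-1}(x-b)$. Thus, on $\{|x|\ge R,\ 2\le t\le3\}$, the rescaled $\rho_0$ has density at least
$$
c_2T^{-\beta}\varphi_{t-1}(|x|-b),\qquad c_2>0. \tag{A4}
$$

*Step 5: cancellation.* By Lemma A3 and (A3), the rescaled $\sigma$ is equivalent to a signed measure on the same set, with density bounded by $CT^{-K}\varphi_{t-1}(|x|-b)$. Since $\beta<K$, this is dominated by (A4) for large $T$, uniformly in the $\alpha_l$. Adding it to $\rho_0$ and to the boundary measure from Step 3, all on the original scale, gives $\rho$. ∎

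It remains to move the mass onto the graph of the variance function.

**Lemma A5.** *Let $v_0=\sup G<\infty$ and $D=v_0-G$. Suppose that $\mu^+\sim\mu^-$ are nonzero finite nonnegative measures, carried respectively by*
$$
\{t=D(x)\le d_1\},\qquad\{d_2\le t<D(x)\},
$$
*where $d_1<d_2$. Then some $F$ hides $g$. This $F$ has a density if the $x$-marginal of $\mu^+$ does and $g$ satisfies the last condition of Theorem 3.*

*Proof.* Run $\mu^-$ until it first reaches $t=D(x)$, which happens before depth $v_0$. Let $\nu_0$ be the $x$-marginal of $\mu^+$ minus that of the stopped measure. Equivalence gives
$$
\int\exp\{\mathrm i\theta x-\theta^2G(x)/2\}\,\nu_0(dx)=0\quad\text{for all }\theta,
$$
so $\nu_0$ satisfies (3).

Take $c=m\{v_0-(d_1+d_2)/2\}$. The difference $\Psi\{g(x)\}-\Psi(c)$ has the sign of $\nu_0$ and is bounded away from zero on its support. Hence
$$
F(dx)\propto\frac{\nu_0(dx)}{\Psi\{g(x)\}-\Psi(c)}
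$$
defines a probability distribution. Because $g$ is bounded above, $E\{|\psi(S)|\mid X\}\le C+|\Psi\{g(X)\}|$, which is integrable. The naive curve equals $\Psi(c)$, while $F$ charges both $\{g>c\}$ and $\{g<c\}$.

For the last assertion, condition on the starting point, which is off the graph. Landing at a specified point, or on a specified horizontal piece, occurs at a fixed later depth. The position at that depth is normally distributed, so these landings contribute no singular part.

The rest of the graph is covered by countably many arcs $x=\ell(t)$, with $\ell$ and its inverse Lipschitz. A landing depth on such an arc is the first zero of $x_t-\ell(t)$ after some rational depth, where $x_t$ is the position of the path. By the Cameron–Martin theorem, each of these first zeros has an absolutely continuous law. The same is then true of the landing position. ∎

### Proof of Theorem 2

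Put $\gamma=\kappa/(2m)>z_{2K}^{-2}$ and choose $b\in(\gamma^{-1/2},z_{2K})$. Take $\epsilon\in(0,b)$ so small that $\gamma(|x|-\epsilon)^2>x^2/b^2$ for all $|x|\ge b$. Fix $\xi_1<\dots<\xi_{2K-1}$ in $[-\epsilon,\epsilon]$, and let $\eta$ and $T$ be given by Lemma A4. Define
$$
D(x)=\min\Big\{4T,\ \gamma\min_{l\text{ odd}}(x-\xi_l)^2\Big\},\qquad g(x)=m\{4T+1-D(x)\}.
$$
Every superlevel set of $g$ is a union of at most $K$ intervals. The function $g(x)+\kappa x^2/2$ is a maximum of convex functions. Hence $g\in\mathcal G(K,\kappa)$. Moreover, $t<D(x)$ throughout $\mathcal O$.

Choose $\eta'\in(0,\eta]$ with $\eta'<D(\xi_l)$ for all even $l$. For even $l$, let $\alpha_l$ be the point mass at $(\xi_l,\eta')$. For odd $l$, let $\alpha_l$ be the law of $\{U,D(U)\}$, where $U$ is uniform on an interval about $\xi_l$ so short that $|U-\xi_l|\le\eta$ and $D(U)\le\eta'/2$.

Lemma A4 gives
$$
\sum_{l\text{ odd}}a_l\alpha_l\ \sim\ \sum_{l\text{ even}}|a_l|\alpha_l+\rho .
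$$
Lemma A5, with $d_1=\eta'/2$ and $d_2=\eta'$, completes the proof. The function $g$ does not depend on $\psi$. ∎

### Proof of Theorem 3

Use Lemma A4 with $K=1$, $\xi_1=0$ and $b\in(\gamma^{-1/2},1)$. Choose $\lambda>0$ so that $\delta/(m\lambda^2)>3T$. By (5), the rescaled depth function satisfies
$$
D_\lambda(x)=\frac{g(x_0)-g(x_0+\lambda x)}{m\lambda^2}\ \ge\ \min\Big\{\gamma x^2,\frac{\delta}{m\lambda^2}\Big\}.
$$
Thus $t<D_\lambda(x)$ on $\mathcal O$.

Let $\alpha_1$ be the law of $\{U,D_\lambda(U)\}$, with $U$ uniform on an interval about zero so short that $|U|\le\eta$ and $D_\lambda(U)\le\eta$. Lemma A4 gives $a_1\alpha_1\sim\rho$, where $\rho$ lies at depths of at least one. Transform both measures by $(x,t)\mapsto(x_0+\lambda x,\lambda^2t)$, and apply Lemma A5 with $d_1=\lambda^2\eta$ and $d_2=\lambda^2$. ∎
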